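\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,dsfont,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{recalledthm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ch}{\mathfrak{C}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

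\begin{document}

\title[Sign retrieval without points of stability]{A Wavelet Transform Whose Sign Retrieval Is Unique but Lipschitz Stable at No Nonzero Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
F\"uhr and Getter showed that sign retrieval in a real reproducing kernel Hilbert space is Lipschitz stable at a signal exactly when the kernel Cheeger constant of that signal is positive. We ask whether such signals have to exist. We construct a real bandlimited dyadic wavelet whose transform does sign retrieval on all of $L^2(\R)$, although every nonzero signal has kernel Cheeger constant zero. At no nonzero signal is recovery H\"older continuous with an exponent above $1/2$. This is optimal: in every separable real reproducing kernel subspace of $L^2$ that does sign retrieval, the exponent $1/2$ is attained on a dense set. If the kernel is also dominated by a summable sequence on $\Z^d$, we obtain Lipschitz stability on a dense set. A Paley--Wiener space shows that domination by a sequence lying in $\ell^p$ for all $p>1$ does not suffice.
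\end{abstract}

\maketitle

\noindent\textbf{\small Keywords:} {\small Phase Retrieval; Local Stability; Kernel Cheeger Constant; Wavelet Transform}

\noindent\textbf{\small 2020 Mathematics Subject Classification:} {\small 42C15; 42C40; 46E22; 94A12}

\section{Introduction}

Many signal representations, such as the scalograms used in audio processing, keep the size of each coefficient and discard its phase. For real coefficients the lost information is a pattern of signs, and restoring it is called \emph{sign retrieval}. In infinite dimensions, the sensitivity of this problem to noise varies from one signal to another. This paper determines how ill-conditioned the \emph{best} signal can be.

Let $(X,\Sigma,\mu)$ be a $\sigma$-finite measure space, and let $\Hc\subset L^2(X)$ be a nonzero, separable, real reproducing kernel Hilbert space (RKHS) with measurable kernel $k$ and orthogonal projection $K$. A signal $F\in\Hc$ is \emph{sign retrievable} if $\pm F$ are the only elements of $\Hc$ with modulus $|F|$. If this holds for all $F$, then $\Hc$ \emph{does sign retrieval}. Write $a\wedge b=\min\{a,b\}$. The worst reconstruction error at noise level $t$ is
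\[
\omega_F(t):=\sup\bigl\{\norm{F-G}_2\wedge\norm{F+G}_2 \,:\, G\in\Hc,\ \norm{|F|-|G|}_2\le t\bigr\},
\]
and $C(F):=\sup_{t>0}\omega_F(t)/t$ is the \emph{local stability constant}. We say that $F$ has \emph{H\"older exponent} $\gamma$ if $\omega_F(t)=O(t^\gamma)$ as $t\to0$.

For $S\in\Sigma$ put $P_SF=\one_SF$, and let $K^\perp=\mathrm{id}-K$. The size and the cost of the cut $S$ are
\[
\eps(F,S):=\norm{P_SF}_2\wedge\norm{P_{S^c}F}_2,\qquad
\delta(F,S):=\norm{[K,P_S]F}_2=\norm{K^\perp P_SF}_2 .
\]
Building on the work of Grohs and Rathmair \cite{GR} on the Gabor transform, F\"uhr and Getter defined the \emph{kernel Cheeger constant} $\Ch_F$ of $F\neq 0$. It is the largest $c\in[0,1]$ with $\delta(F,S)^2\ge c\,\eps(F,S)^2$ for all $S$.

\begin{recalledthm}[{F\"uhr--Getter \cite[Theorems 3.6, 3.10 and 4.6]{FG}}]
If $0\ne F\in\Hc$ is sign retrievable, then
\begin{equation}\label{eq:FG}
\sqrt{\Ch_F^{-1}-1}\le C(F)\le 2\sqrt{\Ch_F^{-1}-1}+1 .
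\end{equation}
If $F=Wf$ for a semi-discrete wavelet transform $W$ satisfying the Calder\'on condition, then $\Ch_{Wf}\le\Ch_{G(f)}$. Here $\Ch_{G(f)}$ is the Cheeger constant of a weighted graph on the filters, recalled in \eqref{eq:graph}.
\end{recalledthm}

The upper bound in \eqref{eq:FG} is informative only if $\Ch_F>0$. The framework of \cite{FG} makes no decay assumption on the kernel, and it leaves open whether this ever happens in a given infinite-dimensional space. One might hope that uniqueness for all signals forces $\Ch_F>0$ for some of them, at least for wavelet transforms of signals with well-connected graphs. We show that it does not, and we identify the strongest conclusion that remains true.

The closest earlier results are the following.
\begin{itemize}
\item For frames and continuous frames in infinite dimensions, $C(F)$ is unbounded \cite{CCD,AG}. Alharbi, Alshabhi, Freeman and Ghoreishi \cite[Theorem 5.2]{AAFG} proved that it is infinite on a dense set. For the short-time Fourier transform (STFT), Alaifari, Pineau, Taylor and Wellershoff \cite{APTW} extended this to Sobolev norms. Unstable signals are built there by adding distant bumps, and the same mechanism underlies \cite[Example 4.8]{FG}. We have to find a cheap cut in \emph{every} signal, including one designed to avoid such cuts.

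\item For the STFT with Gaussian window, the Cheeger constant of \cite{GR} is positive on a dense set \cite{APTW}. For Hermite windows, Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT} proved that the complex $L^2$ stability constant is finite on a dense set. Thus stable and unstable signals are both dense in these spaces.

\item Uniqueness implies continuity of the recovery map \cite{AG}; see \cite{ADGT} for real bandlimited wavelet frames. These results give no rate. H\"older estimates are studied in \cite{CCD,FT}, with both the signal and its competitor confined to a nonlinear subset. In the definition of $\omega_F$, the competitor is arbitrary.
\end{itemize}
We prove three results.
\begin{itemize}
\item \textbf{A wavelet without stable signals.} Let $\omega$ be a concave modulus of continuity with $\omega(t)=o(\sqrt t)$. There is a real bandlimited dyadic wavelet that satisfies the Calder\'on condition and does sign retrieval on $L^2(\R)$, while $\Ch_{Wf}=0$ and $\omega_{Wf}\neq O(\omega)$ for every $f\ne0$. It decays like $|x|^{-s}$ for every $s<1$, and $\Ch_{G(f)}>0$ for a dense set of $f$ (Theorem~\ref{thm:wavelet}).

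\item \textbf{Optimality of the example.} Whenever $\Hc$ does sign retrieval, a dense set of signals has H\"older exponent $1/2$ (Theorem~\ref{thm:sqrt}).

\item \textbf{The summability threshold.} If $\Hc$ does sign retrieval and $k$ is dominated by a sequence in $\ell^1(\Z^d)$, in the sense of Definition~\ref{def:loc}, then $\Ch_F>0$ on a dense set (Theorem~\ref{thm:l1}). There is a Paley--Wiener space whose kernel is dominated by a sequence in $\bigcap_{p>1}\ell^p(\Z)$ and in which $\Ch_F=0$ for all $F\ne0$ (Theorem~\ref{thm:PW}).
\end{itemize}
Signals are real-valued everywhere except in the appendix.

\section{A Square Root Bound on a Dense Set}

We start with two known facts. The first uses the test function of \cite[Lemmas 3.4 and 3.5]{FG}. For the second, compare \cite{AG} and \cite[Proposition 2.3]{BDPRT}.

\begin{lemma}\label{lem:basic}
Let $F\in\Hc$.
\begin{enumerate}
\item[(a)] For $S\in\Sigma$ we have $\omega_F(2\delta(F,S))\ge 2\eps(F,S)-2\delta(F,S)$.
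\item[(b)] If $F$ is sign retrievable, then $\omega_F(t)\to0=\omega_F(0)$ as $t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $U=2P_SF-F$ has modulus $|F|$, and its distance from $\{\pm F\}$ is $2\eps(F,S)$. Since $\norm{U-KU}_2=2\delta(F,S)$, the competitor $KU$ proves (a).

For (b), let $G_n\in\Hc$ and $|G_n|\to|F|$ in $L^2$. A subsequence converges weakly, hence pointwise, to some $G\in\Hc$ with $|G|=|F|$ a.e. Thus $G=\pm F$. The norms converge as well, so the subsequence converges strongly.
\end{proof}

The next proof combines the sign-freezing observation of \cite[Proposition 3.1]{AAFG} with the classical derivation of square root rates from a source condition \cite{EHN}. We write $k_x=k(\cdot,x)$.

\begin{theorem}\label{thm:sqrt}
If $\Hc$ does sign retrieval, then $\omega_F(t)=O(\sqrt t)$ as $t\to 0$ for all $F$ in a dense subset of $\Hc$.
\end{theorem}

\begin{proof}
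Since $\Hc$ is separable, the map $x\mapsto k_x$ is measurable and takes almost all of its values in its essential range $\mathcal R$. Hence $\mathcal R$ spans a dense subspace. It therefore suffices to approximate a finite sum $F_0=\sum_i c_iH_i$ with $H_i\in\mathcal R\setminus\{0\}$. After a small change of the coefficients, $\ip{F_0,H_i}\ne0$ for all $i$. Fix $r>0$ such that $\ip{G,H}$ has the sign of $\ip{F_0,H_i}$ whenever $\norm{G-F_0}_2<2r$ and $\norm{H-H_i}_2<r$.

For $0<\eta<r$, choose sets $B_i\subset\{x:\norm{k_x-H_i}_2<\eta\}$ of finite positive measure, and put
\[
g:=\sum_i \frac{c_i}{\mu(B_i)}\one_{B_i},\qquad
F:=Kg=\sum_i\frac{c_i}{\mu(B_i)}\int_{B_i}k_x\dd\mu(x).
\]
Then $\norm{F-F_0}_2\le\eta\sum_i|c_i|$, and we take $\eta$ so small that this is less than $r$. Every $G\in\Hc$ with $\norm{G-F}_2<r$ now has the same sign as $F$ on $\bigcup_iB_i$.

Let $\norm{|G|-|F|}_2\le t$ with $t$ small. By Lemma~\ref{lem:basic}(b), we may replace $G$ by $-G$ if necessary and assume $\norm{G-F}_2<r$. Then $|G-F|=||G|-|F||$ wherever $g\neq0$, and so
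\[
\norm{G-F}_2^2=\norm G_2^2-\norm F_2^2-2\ip{G-F,g}\le t\,(2\norm F_2+t)+2t\norm g_2 .\qedhere
\]
\end{proof}

\section{A Dyadic Wavelet Transform Without Stable Signals}

We use the convention $\widehat f(\xi)=\int f(x)e^{-2\pi \mathrm{i}x\xi}\dd x$. For a real, even function $\psi\in L^2(\R)$ with Fourier transform $m$, set
\[
\psi_j:=2^j\psi(2^j\cdot),\qquad Wf(x,j):=(f*\psi_j)(x),\qquad v(\xi):=\bigl(m(2^{-j}\xi)\bigr)_{j\in\Z}.
\]
The \emph{Calder\'on condition} (C) states that $v(\xi)$ is a unit vector of $\ell^2(\Z)$ for a.e.\ $\xi$. Under (C), $W$ maps $L^2(\R)$ isometrically onto an RKHS in $L^2(\R\times\Z)=L^2(\R;\ell^2)$. We have $\widehat{Wf}=\widehat f\,v$, so $K$ is the Fourier multiplier that projects onto the span of $v(\xi)$.

Put $H_J(\xi)=\sum_{j\in J}m(2^{-j}\xi)^2$. By \cite[Lemmas 4.4 and 4.5]{FG} and their proofs, the graph Cheeger constant $\Ch_{G(f)}$ is the largest $c\in[0,1]$ such that, for all $J\subset\Z$,
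\begin{equation}\label{eq:graph}
\int|\widehat f|^2H_J(1-H_J)\ \ge\ c\,\Bigl(\int|\widehat f|^2H_J\wedge\int|\widehat f|^2(1-H_J)\Bigr).
\end{equation}
It accounts for the cuts $\R\times J$. Cuts that are also localized in time obey a similar formula once they are averaged over translations.

\begin{lemma}\label{lem:average}
Assume \textup{(C)}. Let $E\subset\R$ have finite measure, let $J\subset\Z$, and put $S_t=(E+t)\times J$. Denote by $Q$ the projection of $\ell^2(\Z)$ onto $\ell^2(J)$. For $f\in L^2(\R)$,
\[
\int_\R\norm{K^\perp P_{S_t}Wf}_2^2\dd t=\int_\R|\widehat f(\xi)|^2D(\xi)\dd\xi,
\]
where
\[
D(\xi):=\int_\R|\widehat{\one_E}(\eta)|^2\dist\bigl(Qv(\xi),\R v(\xi+\eta)\bigr)^2\dd\eta\le|E| .
\]
\end{lemma}

\begin{proof}
Let $\Pi(\zeta)$ be the projection onto $v(\zeta)^\perp$. The Fourier transform of $K^\perp P_{S_t}Wf$ at $\zeta$ is
\[
\int_\R e^{-2\pi \mathrm{i}t\eta}\,\widehat{\one_E}(\eta)\,\widehat f(\zeta-\eta)\,\Pi(\zeta)Qv(\zeta-\eta)\dd\eta .
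\]
Apply Plancherel's theorem in $t$, integrate over $\zeta$, and substitute $\xi=\zeta-\eta$.
\end{proof}

We obtain the wavelet from Baire's theorem. Consider the Fr\'echet space of real, even functions $m$ supported in $[-2,2]$ for which the norms
\[
\norm m_*:=\Bigl(\int_0^\infty m(\xi)^2\,\frac{\mathrm d\xi}{\xi}\Bigr)^{1/2},\qquad
\norm m_{(s)}:=\sup_{x\in\R}\,(1+|x|)^s|\check m(x)|\quad(0<s<1)
\]
are finite. Let $\Mc_0$ consist of its nonnegative Lipschitz elements that vanish near the origin and satisfy (C). An example is the modulus of the Fourier transform of a smooth Meyer wavelet. Let $\Mc$ be the closure of $\Mc_0$, which is completely metrizable. Since
\begin{equation}\label{eq:star}
\norm{m-m'}_*^2=\int_1^2\norm{v(\xi)-v'(\xi)}^2\,\frac{\mathrm d\xi}{\xi},
\end{equation}
every $m\in\Mc$ satisfies (C). Also $\norm{m-m'}_2\le2\norm{m-m'}_*$.

For the rest of this section, fix a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with
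\begin{equation}\label{eq:gauge}
\omega(t)>0\quad(t>0),\qquad \lim_{t\to0}\omega(t)/\sqrt t=0 .
\end{equation}
For a compactly supported unit vector $\varphi\in L^2(\R)$, consider the weakly compact set
\[
\Bc_\varphi:=\{f\in L^2(\R):\norm f_2\le1,\ \ip{f,\varphi}\ge\tfrac12\}.
\]
For $n\in\N$, we define two subsets of $\Mc$.
\begin{itemize}
\item $m\in\Uc_{\varphi,n}$ if every $f\in\Bc_\varphi$ admits a measurable $S\subset\R\times\Z$ with
\begin{equation}\label{eq:cheap}
\eps(Wf,S)>n\,\omega\bigl(\delta(Wf,S)\bigr).
\end{equation}
\item $m\in\Vc_n$ if, for some $j\in\Z$, the set $\{\xi\in[-n,n]:m(2^{-j}\xi)=0\}$ has measure less than $1/n$.
\end{itemize}
The first condition will give instability, and the second will give uniqueness.

\begin{lemma}\label{lem:open}
The sets $\Uc_{\varphi,n}$ and $\Vc_n$ are open in $\Mc$.
\end{lemma}

\begin{proof}
On a bounded interval, the measure of the zero set is upper semicontinuous under $L^2$ convergence. Hence $\Vc_n$ is open.

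Suppose that $m_\nu\to m\in\Uc_{\varphi,n}$, and that for each $\nu$ some $f_\nu\in\Bc_\varphi$ admits no cut satisfying \eqref{eq:cheap} for the transform $W_\nu$ of $m_\nu$. We may assume $f_\nu\rightharpoonup f\in\Bc_\varphi$. Choose $S$ satisfying \eqref{eq:cheap} for $Wf$. The inequality is strict, so after a truncation we may assume that $S$ is bounded.

The wavelets converge in $L^2$. Thus $W_\nu f_\nu\to Wf$ pointwise, with a uniform bound on $S$. By dominated convergence and Fatou's lemma,
\[
P_SW_\nu f_\nu\to P_SWf\ \text{ in }L^2,\qquad \liminf_\nu\eps(W_\nu f_\nu,S)\ge\eps(Wf,S).
\]
Put $h=W^*P_SWf$. Then $W_\nu h\to Wh$ pointwise, and hence in $L^2$, because all these functions have the same norm. Computing each cost in its own RKHS, we get
\[
\limsup_\nu\delta(W_\nu f_\nu,S)\le\lim_\nu\norm{P_SW_\nu f_\nu-W_\nu h}_2=\delta(Wf,S).
\]
So $S$ satisfies \eqref{eq:cheap} for $W_\nu f_\nu$ when $\nu$ is large, a contradiction.
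\end{proof}

Density is the main step, and the idea is as follows. We perturb the wavelet so that a faint copy of the signal appears in a long block of fine scales. We cut this copy along a comb that occupies a fraction $\theta$ of a time interval. The piece removed has norm of order at least $\sqrt\theta$. Up to an error of order $\theta$, its spectrum lies near the nonzero harmonics of the comb. Near those frequencies we change the wavelet so that the block of fine scales carries the whole transform. The piece is then within $O(\theta)$ of the range of $W$. A signal may mask the copy with high-frequency content, so the cut will include all finer scales as well.

\begin{lemma}\label{lem:dense}
The set $\Uc_{\varphi,n}\cap\Vc_n$ is dense in $\Mc$.
\end{lemma}

\begin{proof}
Fix $m_0\in\Mc_0$, with vector field $v_0$ and transform $W_0$, and fix a neighborhood of $m_0$. Choose $b,R\in\N$ such that $m_0=0$ on $[-2^{-b},2^{-b}]$ and $\varphi$ is supported in $[-R,R]$. Put $L=2R+1$.

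We choose small numbers $\tau,\theta,w\in(0,\frac12)$ and large integers $q,N\ge b$, \emph{in this order}. None of them depends on $f\in\Bc_\varphi$. The neighborhood determines $\tau$, as explained in Step~2. With $\sigma:=\frac14\sin\tau$, we then use \eqref{eq:gauge} to fix $\theta$ such that
\begin{equation}\label{eq:theta}
34\,L\,n^2\,\omega(\theta)^2<\theta\sigma^2/16 ,
\end{equation}
and we set $M=\lceil\theta^{-2}\rceil$.

\smallskip
\emph{Step 1: The perturbation.} Define
\[
m^\flat(\xi):=\Bigl(\frac1N\sum_{\nu=N+1}^{2N}m_0(2^\nu\xi)^2\Bigr)^{1/2},\qquad
u:=N^{-1/2}\one_{\{N+1,\dots,2N\}}\in\ell^2(\Z).
\]
Then $m^\flat\in\Mc_0$, and $m^\flat$ vanishes unless $2^{-2N-b}<|\xi|<2^{-N}$. In particular $m_0m^\flat=0$, so the vector field $v^\flat$ of $m^\flat$ is pointwise orthogonal to $v_0$.

If $m_0(2^{\nu-j}\xi)\ne0$, then $|\nu-j|<b+|\log_2|\xi||$. By (C), the $j$-th coordinates of $v^\flat(\xi)$ and $u$ therefore agree, unless $j$ is within that distance of both $\{N+1,\dots,2N\}$ and its complement. All coordinates lie in $[0,N^{-1/2}]$, whence
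\begin{equation}\label{eq:flat}
\norm{v^\flat(\xi)-u}^2\le 4\,\bigl(b+|\log_2|\xi||\bigr)/N .
\end{equation}
The field $v_0$ is Lipschitz as a function of $\log|\xi|$, because it is Lipschitz on $[1,2]$ and $v_0(2\xi)$ is a shift of $v_0(\xi)$. The reverse triangle inequality gives
\begin{equation}\label{eq:lip}
\norm{v^\flat(\xi)-v^\flat(\xi')}\le\norm{v_0(\xi)-v_0(\xi')}.
\end{equation}

Let $r(\xi)$ be the distance from $\log_2|\xi|$ to $\Z+\{\log_2 l:1\le l\le M\}$. Define an angle $\alpha(\xi)$ that equals $\pi/2$ if $r(\xi)\le w$, equals $\tau$ if $r(\xi)\ge2w$, and is affine in $r(\xi)$ in between. Then $\alpha(2\xi)=\alpha(\xi)=\alpha(-\xi)$, the variation of $\alpha$ on $[1,2]$ is at most $\pi M$, and $\alpha\to\tau$ a.e.\ as $w\to0$. Set
\[
m:=m_0\cos\alpha+m^\flat\sin\alpha,\qquad\text{so that}\qquad v=v_0\cos\alpha+v^\flat\sin\alpha .
\]
Then $m\in\Mc_0$. By \eqref{eq:lip}, $v$ is Lipschitz in $\log|\xi|$ with a constant independent of $N$. For large $N$ and $j=\lceil3N/2\rceil$, we have $m(2^{-j}\xi)\ge N^{-1/2}\sin\tau$ whenever $2^{-\sqrt N}\le|\xi|\le2^{\sqrt N}$. Hence $m\in\Vc_n$ for large $N$.

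\smallskip
\emph{Step 2: The perturbation is small.} We have $\norm{v-v_0}\le\alpha$. By \eqref{eq:star}, $\norm{m-m_0}_*\le\tau$ for small $w$, uniformly in $N$. A compactly supported function $g$ of bounded variation satisfies $|\check g(x)|\le\norm g_1\wedge(\Var(g)/|x|)$, and thus
\[
\norm g_{(s)}\le\norm g_1+\norm g_1^{1-s}\Var(g)^s .
\]
Apply this to the terms of
\[
m-m_0=(\cos\tau-1)\,m_0+(\cos\alpha-\cos\tau)\,m_0+m^\flat\sin\alpha .
\]
The first tends to zero with $\tau$. As $w\to0$, the second has uniformly bounded variation and tends to zero in $L^1$. As $N\to\infty$, the third has $L^1$ norm at most $2^{1-N}$, and it has variation $O(N)$ by \eqref{eq:lip}. Hence, for small $\tau$ and any $M$, the function $m$ lies in the given neighborhood once $w$ is small and $N$ is large.

\smallskip
\emph{Step 3: The combs.} Let $I=[-R-1,R]$, and let $p$ be the $1$-periodic extension of $\one_{[0,\theta)}$. For $i\in\N$, define $E_i$ by $\one_{E_i}=\one_I\,p(2^i\cdot)$, so that $|E_i|=L\theta$.

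Let $p^\circ$ be the part of the Fourier series of $p$ with frequencies $1\le|l|\le M$. The mean of $p$ is $\theta$, and its $l$-th coefficient has modulus at most $1/(\pi|l|)$. Hence $\int_0^1|p-p^\circ|^2\le2\theta^2$. Choose $\chi$ with spectrum in some interval $[-A,A]$ such that $\norm{\one_I-\chi}_2\norm{p^\circ}_\infty\le\theta$. The function $\chi\,p^\circ(2^i\cdot)$ is within $(\sqrt{2L}+1)\theta$ of $\one_{E_i}$ in $L^2$, and its spectrum lies in
\[
Y_i:=\bigcup_{1\le|l|\le M}[2^il-A,\,2^il+A].
\]
Consequently, for all $i$,
\begin{equation}\label{eq:comb}
\int_{\R\setminus Y_i}|\widehat{\one_{E_i}}|^2\le5L\theta^2 .
\end{equation}

Suppose that $2^q\ge A$, $i\ge2q$ and $\eta\in Y_i$. If $|\xi|\le2^{i-q}$, then $2^{-i}|\xi+\eta|$ is within $2^{1-q}$ of $\{1,\dots,M\}$. If $|\xi|\ge2^{i+q}$, then $|\eta/\xi|\le(M+1)2^{-q}$. We can therefore fix $q$, independently of $N$, such that for all $i\ge2q$ and $\eta\in Y_i$,
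\begin{align}
|\xi|\le2^{i-q}&\ \Longrightarrow\ \alpha(\xi+\eta)=\tfrac\pi2\ \text{ and }\ 1\le|\xi+\eta|\le2^i(M+1),\label{eq:low}\\
|\xi|\ge2^{i+q}&\ \Longrightarrow\ \norm{v(\xi+\eta)-v(\xi)}\le\theta .\label{eq:high}
\end{align}
We also take $q$ so large that
\begin{equation}\label{eq:tail}
\norm{P_{\R\times\{j\ge2q\}}W_0\varphi}_2\le\tfrac18 .
\end{equation}
Put $i_*=2q\lceil1/\theta\rceil$. We require that $2^{\sqrt N}\ge2^{i_*}(M+1)$, which implies $N\ge i_*$ and $2^{1-\sqrt N}\le\theta$. By \eqref{eq:flat}, we may also require that
\begin{equation}\label{eq:flat2}
\norm{v^\flat(\xi)-u}\le\theta/2\qquad\text{for }2^{-\sqrt N}\le|\xi|\le2^{\sqrt N}.
\end{equation}

\smallskip
\emph{Step 4: The cost of the cut.} Let $f\in\Bc_\varphi$. For $i=2q,4q,\dots,i_*$, the bands $B_i=\{2^{i-q}<|\xi|<2^{i+q}\}$ are disjoint. Fix one of them with $\int_{B_i}|\widehat f|^2\le\theta$. We use the notation of Lemma~\ref{lem:average} with $E=E_i$ and $J=\{j\ge i\}$. Note that $Qu=u$. We claim that
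\begin{equation}\label{eq:claim}
\dist\bigl(Qv(\xi),\R v(\xi+\eta)\bigr)\le\theta
\qquad\text{if }\eta\in Y_i,\ \xi\notin B_i,\ |\xi|\ge2^{-\sqrt N}.
\end{equation}
If $|\xi|\ge2^{i+q}$, then $Qv(\xi)=v(\xi)$, because $m$ is supported in $[-2,2]$. So \eqref{eq:high} gives the claim. If $|\xi|\le2^{i-q}$, then $Qv_0(\xi)=0$, because $q\ge b$. Thus $Qv(\xi)=\sin\alpha(\xi)\,Qv^\flat(\xi)$, while $v(\xi+\eta)=v^\flat(\xi+\eta)$ by \eqref{eq:low}. By \eqref{eq:flat2}, both $Qv^\flat(\xi)$ and $v^\flat(\xi+\eta)$ are within $\theta/2$ of $u$. This proves \eqref{eq:claim}.

For the frequencies $\xi$ in \eqref{eq:claim}, estimate \eqref{eq:comb} yields $D(\xi)\le5L\theta^2+L\theta^3\le6L\theta^2$. On $B_i$ we use $D\le L\theta$. Split $f=f_0+f_1$, where $f_0$ contains the frequencies $|\xi|<2^{-\sqrt N}$. Lemma~\ref{lem:average} gives
\[
\int_\R\norm{K^\perp P_{S_t}Wf_1}_2^2\dd t\le7L\theta^2 .
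\]
For every $x$, we have $\norm{Wf_0(x,\cdot)}^2\le\norm{\widehat{f_0}}_1^2\le2^{1-\sqrt N}\le\theta$. Hence $\norm{P_{S_t}Wf_0}_2^2\le L\theta^2$ for every $t$. With $\delta_t:=\delta(Wf,S_t)$, we obtain $\int_0^1\delta_t^2\dd t\le16L\theta^2$. Concavity and monotonicity give $\omega(\delta_t)\le(1+\delta_t/\theta)\,\omega(\theta)$, and therefore
\begin{equation}\label{eq:cost}
\int_0^1\omega(\delta_t)^2\dd t\le34L\,\omega(\theta)^2 .
\end{equation}

\smallskip
\emph{Step 5: The size of the cut.} As $N\to\infty$, we have $\ip{v(\xi),u}\to\sin\alpha(\xi)$ for each $\xi\ne0$, by \eqref{eq:flat}. By dominated convergence, small $w$ and then large $N$ ensure that
\[
\norm{(\ip{v,u}-\sin\tau)\,\widehat\varphi}_2\le\sigma,\qquad
\norm{(\cos\alpha-\cos\tau)\,\widehat\varphi}_2\le\tfrac1{16}.
\]
These conditions do not involve $f$. Since $\ip{v,v_0}=\cos\alpha$ and $f\in\Bc_\varphi$, they imply
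\[
\ip{Wf,\varphi\otimes u}\ge\tfrac12\sin\tau-\sigma=\sigma,\qquad
\ip{Wf,W_0\varphi}\ge\tfrac12\cos\tau-\tfrac1{16}\ge\tfrac38 .
\]
The unit vector $\varphi\otimes u$ is supported in $[-R,R]\times J$. Each $x\in[-R,R]$ belongs to $E_i+t$ for a set of $t\in[0,1]$ of measure $\theta$. So the first inequality gives $\int_0^1\norm{P_{S_t}Wf}_2^2\dd t\ge\theta\sigma^2$. The second, together with \eqref{eq:tail}, gives $\norm{P_{S_t^c}Wf}_2\ge\frac14\ge\frac14\norm{P_{S_t}Wf}_2$. Hence
\[
\int_0^1\eps(Wf,S_t)^2\dd t\ge\theta\sigma^2/16 .
\]
Comparing this with \eqref{eq:theta} and \eqref{eq:cost}, we find $t$ such that $S_t$ satisfies \eqref{eq:cheap}. Thus $m\in\Uc_{\varphi,n}$.
\end{proof}

The main result now follows.

\begin{theorem}\label{thm:wavelet}
Let $\omega$ be continuous, concave and nondecreasing, and let it satisfy \eqref{eq:gauge}. There is a real, even, bandlimited wavelet $\psi$ that satisfies \textup{(C)}, obeys $\psi(x)=O(|x|^{-s})$ for every $s<1$, and has the following properties.
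\begin{enumerate}
\item[(a)] If $f,g\in L^2(\R)$ and $|Wf|=|Wg|$, then $g=\pm f$.
\item[(b)] For every $0\ne f\in L^2(\R)$,
\[
\Ch_{Wf}=0,\qquad C(Wf)=\infty,\qquad \limsup_{t\to0}\frac{\omega_{Wf}(t)}{\omega(t)}=\infty .
\]
\item[(c)] The signals $f$ with $\Ch_{G(f)}>0$ are dense in $L^2(\R)$.
\end{enumerate}
In fact, this holds for all $\widehat\psi$ in a dense $G_\delta$ subset of $\Mc$.
\end{theorem}

\begin{proof}
Let $\varphi$ run through a countable set of compactly supported functions that is dense in the unit sphere of $L^2(\R)$. By Lemmas~\ref{lem:open} and~\ref{lem:dense}, the intersection of all the sets $\Uc_{\varphi,n}\cap\Vc_n$ is a dense $G_\delta$ subset of $\Mc$. Let $m=\widehat\psi$ belong to it.

Proof of (a): We have $W(f+g)\cdot W(f-g)=0$. Suppose that $f+g$ and $f-g$ are both nonzero. For large $n$, each of their Fourier transforms is nonzero on a subset of $[-n,n]$ of measure greater than $1/n$. Since $m\in\Vc_n$, there is $j$ such that $(f+g)*\psi_j$ and $(f-g)*\psi_j$ are both nonzero. These functions are entire, so their product cannot vanish on $\R$, a contradiction.

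Proof of (b): The assertions are invariant under scaling of $f$, because $\omega(ct)$ is comparable to $\omega(t)$ for fixed $c>0$. So let $\norm f_2=1$. Then $f\in\Bc_\varphi$ for some $\varphi$. We obtain cuts whose sizes $\eps_n$ and costs $\delta_n$ satisfy $1\ge\eps_n>n\,\omega(\delta_n)$. Hence $\delta_n\to0$, and $\delta_n>0$ by (a) and Lemma~\ref{lem:basic}. Since $\omega(t)\ge\omega(1)t$ on $[0,1]$, we get $\delta_n/\eps_n\to0$. This means $\Ch_{Wf}=0$. For large $n$, Lemma~\ref{lem:basic}(a) gives
\[
\omega_{Wf}(2\delta_n)\ge\eps_n>n\,\omega(\delta_n)\ge\tfrac n2\,\omega(2\delta_n),
\]
which proves the other two assertions.

Proof of (c): Suppose that $f\neq0$ and that $\widehat f$ vanishes outside $\{\xi:m(2^{-j}\xi)\ge c\}$ for some $j\in\Z$ and $c>0$. Such signals are dense, because $m\in\Vc_n$ for all $n$. In \eqref{eq:graph} we may assume $j\notin J$ by symmetry. Then $1-H_J\ge c^2$ wherever $\widehat f\ne0$, so $\Ch_{G(f)}\ge c^2$.
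\end{proof}

\begin{remark}
Take $\omega(t)=\sqrt t/\log(1/t)$ for small $t$, and continue it by a constant. This gives a single wavelet for which no nonzero signal has a H\"older exponent above $1/2$. By Theorem~\ref{thm:sqrt}, the same wavelet has a dense set of signals with exponent $1/2$. In particular, Theorem~\ref{thm:wavelet} fails for $\omega(t)=\sqrt t$.
\end{remark}

\begin{remark}\label{rem:stft}
No window makes all kernel Cheeger constants of the STFT vanish. We prove this in the appendix; see Proposition~\ref{prop:stft}.
\end{remark}

\section{From Summable Kernels to Positive Cheeger Constants}

We now ask how much decay of the kernel guarantees that some signal has a positive kernel Cheeger constant.

\begin{definition}\label{def:loc}
The space $\Hc$ is \emph{$\ell^p$-localized} if there are a measurable partition $X=\bigcup_{n\in\Z^d}X_n$ with $\mu(X_n)\le1$ and a nonnegative sequence $\kappa\in\ell^p(\Z^d)$ such that
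\[
|k(x,y)|\le\kappa(n-n')\qquad(x\in X_n,\ y\in X_{n'}).
\]
\end{definition}

For example, the closed span of the integer translates of a Meyer scaling function of Schwartz class is $\ell^1$-localized. It does sign retrieval, since its elements are entire.

Assume that $\Hc$ is $\ell^1$-localized. Then $K$ is bounded on $L^1(X)$ and $\norm{k_x}_2^2\le\kappa(0)$. Each $k_x$ lies in $L^1$, so $\Hc\cap L^1$ is dense in $\Hc$. For $F_0\in\Hc$ and $t>0$, let $F_t$ be the minimizer of
\begin{equation}\label{eq:lasso}
\Hc\ni F\longmapsto\tfrac12\norm{F-F_0}_2^2+t\norm F_1 .
\end{equation}
It exists and is unique, because the functional is strictly convex, coercive and weakly lower semicontinuous. Comparison with elements of $\Hc\cap L^1$ close to $F_0$ shows that $F_t\to F_0$ as $t\to0$.

If $F_t$ had a remote piece close to $\Hc$, subtracting its projection would lower \eqref{eq:lasso}. This gives a Cheeger-type inequality in $L^1$. We transfer it to $L^2$ by the commutator argument of Sj\"ostrand \cite{Sj}; see also \cite{ABK,SS}.

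\begin{lemma}\label{lem:fredholm}
Let $\Hc$ be $\ell^1$-localized, and put $F=F_t$ and $h=(F_0-F_t)/t\in\Hc$. There is $C>0$ such that, for all $S\in\Sigma$,
\[
\norm{P_SF}_2\le C\bigl(\norm{K^\perp P_SF}_2+\norm{h\,P_SF}_2\bigr).
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the product of $F$ with a measurable function taking values in $[0,1]$. For $0<s<1$,
\[
\norm{F-sK\phi}_1\le\norm F_1-s\norm\phi_1+s\norm{K^\perp\phi}_1 .
\]
Insert $F-sK\phi$ into \eqref{eq:lasso} and let $s\to0$. Minimality of $F$ gives
\begin{equation}\label{eq:L1}
\norm\phi_1\le\norm{K^\perp\phi}_1+\ip{h,\phi}.
\end{equation}

Let $\chi(z)=\prod_{i=1}^d(1-|z_i|)_+$ and $N\in\N$. For $\alpha\in\Z^d$ and $x\in X_n$, put $\chi_\alpha(x)=\chi(n/N-\alpha)$. These functions sum to one, and $\int\chi_\alpha\dd\mu\le N^d$. Now take $\phi=P_SF$, and set
\[
a_\alpha:=\norm{\chi_\alpha\phi}_1,\qquad
b_\alpha:=\norm{\chi_\alpha K^\perp\phi}_1+\norm{\chi_\alpha h\phi}_1 .
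\]
Applying \eqref{eq:L1} to $\chi_\alpha\phi$ gives
\[
a_\alpha\le b_\alpha+\sum_\beta\int\chi_\beta(y)|\phi(y)|\int|k(x,y)|\,|\chi_\alpha(x)-\chi_\alpha(y)|\dd\mu(x)\dd\mu(y).
\]
Let $y\in X_n$, $x\in X_{n+l}$ and $\chi_\beta(y)\ne0$. The difference $|\chi_\alpha(x)-\chi_\alpha(y)|$ is at most $1\wedge(|l|_1/N)$. It vanishes unless $|\alpha-\beta|_\infty<2$ or $|\alpha-\beta-l/N|_\infty<2$. Therefore $a\le b+V*a$ for a nonnegative sequence $V$ with
\[
\norm V_{\ell^1}\le2\cdot4^d\sum_l\kappa(l)\,\bigl(1\wedge(|l|_1/N)\bigr).
\]
Fix $N$ such that the right-hand side is at most $1/2$. Since $a\in\ell^1$, Young's inequality and the Cauchy--Schwarz inequality yield
\[
\norm a_{\ell^2}\le2\norm b_{\ell^2}\le2N^{d/2}\bigl(\norm{K^\perp\phi}_2+\norm{h\phi}_2\bigr).
\]

Finally, put $c_n=\int_{X_n}|\phi|\dd\mu$. On each cell, some $\chi_\alpha$ is at least $2^{-d}$. Grouping the cells according to such an $\alpha$ shows that $\norm c_{\ell^2}\le2^d\norm a_{\ell^2}$. As $|K\phi|\le(\kappa*c)_n$ on $X_n$, we obtain $\norm{K\phi}_2\le2^d\norm\kappa_{\ell^1}\norm a_{\ell^2}$. The lemma follows from $\phi=K\phi+K^\perp\phi$.
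\end{proof}

\begin{theorem}\label{thm:l1}
Let $\Hc$ be $\ell^1$-localized. If a minimizer $F_t$ of \eqref{eq:lasso} is nonzero and sign retrievable, then $\Ch_{F_t}>0$. In particular, if $\Hc$ does sign retrieval, then $\Ch_F>0$ and $C(F)<\infty$ for a dense set of $F\in\Hc$.
\end{theorem}

\begin{proof}
Suppose that $F=F_t$ has $\Ch_F=0$. Then there are unit vectors $\phi_n=c_nP_{S_n}F$, with $c_n>0$ and $\norm{P_{S_n}F}_2^2\le\frac12\norm F_2^2$, such that $K^\perp\phi_n\to0$ in $L^2$. Pass to a subsequence along which $K^\perp\phi_n\to0$ a.e.\ and $K\phi_n\rightharpoonup H\in\Hc$. The functions $K\phi_n$ are uniformly bounded and converge pointwise to $H$. Since $h\in L^2\cap L^\infty$, it follows that $h\phi_n\to hH$ in $L^2$. Lemma~\ref{lem:fredholm} now shows that $H\ne0$.

We also have $c_n\one_{S_n}F\to H$ a.e. Evaluating at a point of convergence where $H\neq0$ shows that $c_n\to c\in(0,\infty)$. Hence $H=cP_SF$ for some $S\in\Sigma$, and $0<\norm{P_SF}_2^2\le\frac12\norm F_2^2$ by Fatou's lemma. So $F-2P_SF\in\Hc$ has modulus $|F|$ and differs from $\pm F$, a contradiction.

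The last assertion follows from $F_t\to F_0$ and \eqref{eq:FG}.
\end{proof}

Summability cannot be relaxed to any larger exponent, even for convolution kernels. For a compact symmetric set $\Omega\subset\R$, let $PW_\Omega$ be the space of real $L^2$ functions whose Fourier transforms vanish outside $\Omega$. Its kernel is $\check\one_\Omega(x-y)$. It does sign retrieval, since its elements are entire. We remove periodic families of small intervals from the spectrum, which forces every signal to have distant echoes.

\begin{theorem}\label{thm:PW}
There is a compact symmetric set $\Omega\subset\R$ of positive measure such that $PW_\Omega$ is $\ell^p$-localized for every $p>1$, with one dominating sequence, and every $0\ne F\in PW_\Omega$ satisfies
\[
\Ch_F=0,\qquad \limsup_{t\to0}\,t^{-2/3}\omega_F(t)>0 .
\]
\end{theorem}

\begin{proof}
Start with $\Omega_0=[-\frac12,\frac12]$ and $\rho_0=1$. We choose $0<\rho_n\le\rho_{n-1}/8$ and $L_n\in\N$ inductively, and put
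\[
Z_n:=\{\xi:\dist(L_n\xi,\Z)<\rho_n\},\qquad \Omega_n:=\Omega_{n-1}\setminus Z_n,\qquad \Omega:=\bigcap_n\Omega_n .
\]
Then $|\Omega|\ge1-2\sum_{n\ge1}\rho_n>0$.

\emph{Choice of $\rho_n$.} Write $g^\sharp(\nu)=\sup_{|x-\nu|\le1}|g(x)|$ for $\nu\in\Z$, and let $g_n=\check\one_{\Omega_n}$. Each $\Omega_n$ is a finite union of intervals, so $g_n^\sharp\in\ell^r$ for all $r>1$. Expanding $\one_{Z_n}$ in a Fourier series gives
\[
g_{n-1}-g_n=\sum_{l\in\Z}c_l\,g_{n-1}(\cdot+lL_n),\qquad|c_l|\le2\rho_n\wedge|l|^{-1}.
\]
Let $p_n=1+1/n$, and define $r>1$ by $2/r=1+1/p_n$. By Young's inequality,
\[
\norm{(g_{n-1}-g_n)^\sharp}_{\ell^{p_n}}\le\norm c_{\ell^r}\norm{g_{n-1}^\sharp}_{\ell^r}.
\]
Choose $\rho_n$ so small that this is at most $2^{-n}$, whatever $L_n$ may be. Summing over $n$ shows that $(\check\one_\Omega)^\sharp\in\ell^p$ for all $p>1$. This is the required localization, with cells $[\nu,\nu+1)$.

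\emph{Choice of $L_n$.} The closed unit ball $B$ of $PW_{\Omega_{n-1}}$ is weakly compact. For each $H\in B$, choose $r_H$ such that $G=H$ satisfies
\begin{equation}\label{eq:profile}
\norm{P_{[-r_H,r_H]}G-H}_2<\rho_n^2,\qquad|G(0)-H(0)|<\rho_n^2 .
\end{equation}
Restriction to a bounded interval is a compact operator on $PW_{\Omega_{n-1}}$. So \eqref{eq:profile} defines a relatively weakly open set of $G\in B$. Hence there is a finite set $\Fc_n\subset B$ such that every $G\in B$ satisfies \eqref{eq:profile} for some $H\in\Fc_n$. As $L_n\to\infty$, the function $\one_{Z_n}$ tends weak-$*$ to the constant $2\rho_n$. We may thus choose $L_n\ge n+\max_{H\in\Fc_n}r_H$ with
\[
\int_{Z_n}|\widehat H|^2\le3\rho_n\norm H_2^2\qquad(H\in\Fc_1\cup\dots\cup\Fc_n).
\]
Once all stages are complete, every $H\in\Fc_n$ satisfies
\begin{equation}\label{eq:leak}
\dist(H,PW_\Omega)^2\le3\sum_{\nu\ge n}\rho_\nu\norm H_2^2\le4\rho_n\norm H_2^2 .
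\end{equation}

\emph{Echoes.} Let $F\in PW_\Omega$ be a unit vector, and fix $x_0$ with $a:=|F(x_0)|>0$. The periodic function $T(\xi)=(1-\dist(\xi,\Z)/\rho_n)_+$ has nonnegative Fourier coefficients $T_l$, with $T_0=\rho_n$ and $\sum_lT_l=1$. Since $\widehat F(\xi)\,T(L_n\xi)=0$, we have
\[
\sum_{l\in\Z}T_l\,F(x_0+lL_n)=0 .
\]
So there is a point $x_n=x_0+lL_n$ with $l\ne0$ and $|F(x_n)|\ge\rho_na$. Choose $H\in\Fc_n$ satisfying \eqref{eq:profile} for $G=F(\cdot+x_n)$, and let $S_n=x_n+[-r_H,r_H]$.

The set $S_n$ has distance at least $n$ from $x_0$. Hence $\eps_n:=\norm{P_{S_n}F}_2\to0$, and $\eps_n=\eps(F,S_n)$ for large $n$. Since $\norm H_2\ge|H(0)|$, we get from \eqref{eq:profile} that $\eps_n\ge\rho_na-2\rho_n^2\ge\rho_na/2$ for large $n$. By \eqref{eq:profile}, \eqref{eq:leak} and translation invariance,
\[
\delta(F,S_n)\le\rho_n^2+2\sqrt{\rho_n}\,(\eps_n+\rho_n^2)\le C\eps_n^{3/2},
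\]
where $C$ depends only on $a$. Thus $\Ch_F=0$, and Lemma~\ref{lem:basic}(a) gives $\omega_F(2C\eps_n^{3/2})\ge\eps_n$ for large $n$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:l1} does not cover dyadic wavelet transforms, whose natural geometry is hyperbolic, and the proof of Theorem~\ref{thm:wavelet} does not give $\psi\in L^1(\R)$. We do not know whether a Schwartz wavelet can have $\Ch_{Wf}=0$ for all $f\ne0$. Nor do we claim that the exponent $2/3$ in Theorem~\ref{thm:PW} is optimal.
\end{remark}

\section{Appendix}

It remains to prove the claim of Remark~\ref{rem:stft}. Here the scalars are complex, and $\Ch_F$ is defined as before. The argument rests on an equipartition of energy between real and imaginary parts. A similar fact is used on circles in \cite[Section 2.4]{BDPRT}.

\begin{proposition}\label{prop:stft}
Let $g\in L^2(\R^d)$ be a unit vector, let $V_g$ be the STFT with window $g$, and put $\widetilde g=g(-\,\cdot)$. In the RKHS $V_g(L^2(\R^d))$, we have $\Ch_{V_g\widetilde g}\ge1/4$.
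\end{proposition}

\begin{proof}
Multiplying the space by a fixed unimodular function does not change kernel Cheeger constants. So we may replace $V_gf$ by
\[
A(f,g)(x,\xi):=\int f(t+\tfrac x2)\,\overline{g(t-\tfrac x2)}\,e^{-2\pi \mathrm{i}t\cdot\xi}\dd t .
\]
The substitution $t\mapsto-t$ gives $\overline{A(f,g)}=A(\widetilde g,\widetilde f)$. In particular, $F=A(\widetilde g,g)$ is a real-valued unit vector.

Let $s=\norm{P_SF}_2^2\le\frac12$, and write $KP_SF=sF+H$ with $H=A(h,g)$ and $h\perp\widetilde g$. The orthogonality relations \cite[Theorem 3.2.1]{Gro} state that
\[
\ip{A(f_1,g_1),A(f_2,g_2)}=\ip{f_1,f_2}\,\overline{\ip{g_1,g_2}} .
\]
They show that $F$, $H$ and $\overline H$ are pairwise orthogonal. Since $P_SF$ is real-valued, $\ip{P_SF,\overline H}=\ip{P_SF,H}=\norm H_2^2$. Bessel's inequality gives $s\ge s^2+2\norm H_2^2$. Therefore
\[
\delta(F,S)^2=s-s^2-\norm H_2^2\ge\tfrac12(s-s^2)\ge\tfrac14s .\qedhere
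\]
\end{proof}

The upper bound in \eqref{eq:FG} is a statement about real scalars, so this proposition makes no claim about the complex stability constant.

\end{document}
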